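\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,float,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\begin{document}
\title{The Number of Privacy Levels Needed in Differentially Private Data Acquisition for Classification}
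\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A buyer who trains a classifier on purchased private data can promise every seller a different level of differential privacy. We ask how many distinct levels are needed to bring the sum of misclassification error and payments within a constant factor of its optimum. For data separable with a margin, we first determine the minimax error up to absolute constants for every vector of privacy levels. We then use this result to determine the buyer's optimal cost with any given number $\ell$ of levels. In dimension $n$ with margin $n^{-1/2}$, the cost in a large market of $m$ sellers is of order $(n^2(1+\log^{(\ell)}n)/m)^{1/3}$, where $\log^{(\ell)}$ is the $\ell$-fold logarithm. Thus no fixed number of levels suffices, but $\log^*n$ levels do, and they can be bought online at posted prices. For arbitrary privacy sensitivities the answer becomes $\Theta(\log\log n)$, and it is attained by a truthful mechanism that needs no prior.
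\end{abstract}

\section{Introduction}

People differ in how much they mind the use of their records. A hospital or a firm that pays for training data can take advantage of this by buying more privacy loss from those who sell it cheaply. Individual guarantees are, however, harder to explain and to audit than a short list of standard contracts. It is therefore useful to know how long that list has to be.

We study this question in the market of Anjarlekar, Etesami and Srikant \cite{AES}. Each of $m$ sellers holds a labeled point in $\mathbb{R}^n$ and incurs a cost $c_i\epsilon_i$ under the privacy level $\epsilon_i$. The buyer minimizes the misclassification error plus $\gamma$ times the payments. The mechanism of \cite{AES} minimizes a proxy for this objective, derived from a generalization bound for logistic regression. It gives a different level to each participating seller and attains a proxy loss of $\mathcal{O}(m^{-1/4})$. This yields a guarantee on the true objective when the data are separable with a margin $\rho$.

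An upper bound on the error cannot tell us whether all these levels are needed. For that we must know the best error attainable under a given vector of levels. We must also know it without logarithmic slack, because the effect in question is itself logarithmic or smaller. Most of our work goes into this statistical problem.

The answer has a simple interpretation. To reach error $\alpha$, a buyer who holds $k/\alpha$ records with no privacy restriction still has to extract about $n\log(1/(\rho^2k))$ nats from the other sellers. Most of the information can thus be bought from a few cheap sellers, most of the remainder from a larger and more expensive group, and so on. With each additional group, the amount left for the most expensive one is replaced by its logarithm.

\subsection{Contributions and Organization}
\begin{itemize}
\item In Section \ref{sec:class}, we determine the minimax misclassification error for every vector of privacy levels, up to absolute constants (Theorem \ref{thm:minimax}). The learner is an exponential mechanism that penalizes margin violations of different depths using different groups of sellers.
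\item In Section \ref{sec:solve}, we determine the optimal value of the buyer's objective with at most $\ell$ levels, for every $\ell$ (Theorem \ref{thm:market}). It is of order $m^{-1/3}$ for fixed $n,\rho,\gamma$. A posted menu with at most $\log^*n$ levels is optimal up to a constant factor, and $\log^*n-\mathcal{O}(1)$ levels can be necessary.
\item In Section \ref{sec:free}, we drop all assumptions on the sensitivities. A truthful mechanism with $\mathcal{O}(\log\log n)$ levels is within a constant factor of a buyer who knows every sensitivity, and this number of levels is optimal (Theorem \ref{thm:free}).
\end{itemize}
Section \ref{sec:mech} describes the market. The proofs are collected in Section \ref{sec:proofs}.

\subsection{Related Work}

\textbf{Differentially Private ML Algorithms:} With a common level $\epsilon$, \cite{NUZ} learns margin halfspaces from $1/(\alpha\epsilon\rho^2)$ samples, up to polylogarithmic factors, and proves a lower bound of $\Omega(1/(\epsilon\rho^2))$ at constant error. The same combination of a random projection with the exponential mechanism \cite{MT} gives error $\mathcal{O}\big(\frac{\log m\log(1/\rho)}{\rho^2\epsilon m}+\frac{\log^2m}{\rho^2m}\big)$ in \cite{BMS}. Learning from a mixture of public and private records, an extreme case of two levels, is studied in \cite{ABM}. For general vectors of levels, minimax rates for a scalar mean are given in \cite{FMMO,CMC}.

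We borrow several tools. Contracting a Gibbs distribution toward a minimizer is a known device for convex losses \cite{KV,BST}, which we adapt to a bounded nonconvex loss. Our analysis of the majority vote follows \cite{AHLZ}; see also \cite{HLM} for votes of five margin classifiers. Our hard instances are built from point functions and thresholds, as in \cite{BBKN,FX}.

\textbf{Mechanism Design and the Value of Heterogeneity:} The auctions of \cite{GR} buy a single level at a uniform price in order to estimate a count, whereas the optimal mechanisms of \cite{FMMO,AES} vary the level continuously with the sensitivity. The question closest to ours is that of Cyffers and Ziani \cite{CZ}. For a scalar mean and $\ell$ levels fixed in advance, they show that the best single level loses a worst-case factor of order $\min\{\ell^2,\log^2m\}$ against the best affine estimator, and they leave learning tasks open. In our problem the levels are chosen and paid for by the buyer, and the benchmark includes every private learner. We are not aware of earlier bounds on the number of levels such a buyer needs.

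\section{Classification under Heterogeneous Differential Privacy}
\label{sec:class}

Throughout, $n\ge3$ and $0<\rho\le1/36$ are known to the buyer. Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

\subsection{Differential Privacy}
A dataset consists of $m$ records $(\bx^i,y^i)$, where $\bx^i\in\mathbb{R}^n$, $\|\bx^i\|\le1$ and $y^i\in\{\pm1\}$.

\begin{definition}
Let $\be\in[0,\infty)^m$. A randomized algorithm $\mathbb{A}$ is $\be$-differentially private if $\Prob[\mathbb{A}(D)\in O]\le e^{\epsilon_i}\Prob[\mathbb{A}(D')\in O]$ for every $i$, every event $O$, and all datasets $D,D'$ that differ only in record $i$. The number of \emph{levels} of $\be$ is the number of distinct positive values among its entries.
\end{definition}

\subsection{The Minimax Misclassification Error}
Let $\mathcal{P}$ be the set of distributions of a record for which some unit vector $\bw^*$ satisfies $y\,\bw^{*T}\bx\ge\rho$ almost surely. The minimax error is
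\[
\mathcal{E}(\be)=\inf_{\mathbb{A}}\ \sup_{\mathcal{D}\in\mathcal{P}}\ \E_{D\sim\mathcal{D}^m,\ h\sim\mathbb{A}(D)}\ \Prob_{(\bx,y)\sim\mathcal{D}}[h(\bx)\ne y],
\]
where $\mathbb{A}$ ranges over $\be$-differentially private algorithms that output an arbitrary classifier $h$. For $\alpha\in(0,1]$ and $k\ge0$, put
\begin{equation}\label{eq:R}
V=\min\{n,\rho^{-2}\},\quad L=\log\frac e\alpha,\quad \kappa=1+\frac nL,\quad R(k,\alpha)=n\log\Big(1+\frac{\rho^{-2}}{k+\kappa}\Big).
\end{equation}
The function $R$ is decreasing in both arguments. We write $R(k)$ when $\alpha$ is clear.

\begin{definition}
Sort $\be$ so that $\epsilon_1\ge\dots\ge\epsilon_m$, and let $T(s)=\sum_{i>s}\epsilon_i$ for real $s\ge0$. We say that $\be$ \emph{supports} $\alpha\in(0,1]$ if
\begin{equation}\label{eq:support}
\alpha\,T(k/\alpha)\ge R(k,\alpha)\qquad\text{for all }k\in[0,V].
\end{equation}
Let $\alpha^*(\be)$ be the infimum of the supported values, and let $\alpha^*(\be)=1$ if there are none.
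\end{definition}

If $\be$ supports $\alpha$, then it supports every larger value in $(0,1]$.

Our learner divides the range of the hinge loss into dyadic bands. A small sample is enough to detect deep violations of the margin, so the deep bands can be charged to the few sellers with large $\epsilon_i$. The shallow bands must be spread over many sellers. Each band $b$ therefore has its own weight vector $\ba_b$, where \cite{AES} uses a single one.

\begin{algorithm}[H]\caption{Classification with Heterogeneous Privacy Levels}\label{alg:learn}
\textbf{Given:} a sorted vector $\be$ that supports $\alpha\le1/4$.
\begin{enumerate}
\item Let $n_1=\lceil96L/\rho^2\rceil$. If $n\le n_1$, set $\Phi(\bx)=\bx$, $\bar n=n$, $\bar\rho=\rho$ and $B=\max\{0,\lfloor\log_2(\rho^{-2}/\kappa)\rfloor\}$. Otherwise, draw $G\in\mathbb{R}^{n_1\times n}$ with iid $N(0,1/n_1)$ entries and set $\Phi(\bx)=G\bx/\max\{2,\|G\bx\|\}$, $\bar n=n_1$, $\bar\rho=\rho/8$ and $B=0$.
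\item Set $k_b=\min\{V,\rho^{-2}2^{-b}\}$, and let $b_0$ be the number of $b\in\{0,\dots,B-1\}$ with $\rho^{-2}2^{-b}>n$. For a small absolute constant $\xi>0$, set $\lambda=\xi\bar n/\alpha$, $\lambda_b=\lambda$ for $b<B$, and $\lambda_B=(B+1)\lambda$. Choose probability vectors $\ba_0,\dots,\ba_B$ of length $\lfloor m/5\rfloor$ such that
\begin{equation}\label{eq:weights}
\|\ba_b\|^2\le\frac{9\alpha}{k_b},\qquad\sum_{b=0}^B\lambda_ba_{b,i}\le\frac{\epsilon_{5i}}2,\qquad\ba_b=\ba_0\ \text{ for }b<b_0.
\end{equation}
\item Define $u(\bw,\bz)=(1-\bw^T\bz/\bar\rho)^+$ and $\phi_b(\bw,\bz)=\min\{1,(2^{2-b}u(\bw,\bz)-1)^+\}$. For each $r\in\{1,\dots,5\}$, let $\bz^i=y\Phi(\bx)$ for the record $(\bx,y)$ of seller $5(i-1)+r$, and draw $\bw_r$ from the unit ball of $\mathbb{R}^{\bar n}$ with density proportional to $e^{-H(\bw)}$, where
\[
H(\bw)=\sum_{b=0}^B\lambda_b\sum_ia_{b,i}\,\phi_b(\bw,\bz^i).
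\]
\item Output the majority vote of the five classifiers $\mathrm{sign}(\bw_r^T\Phi(\bx))$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Weights satisfying Eq. \eqref{eq:weights} exist. Algorithm \ref{alg:learn} is $\be$-differentially private, and its expected misclassification error is $\lesssim\alpha$ for every $\mathcal{D}\in\mathcal{P}$.
\end{proposition}

No private learner does better.

\begin{theorem}\label{thm:minimax}
For every $m$ and every $\be\in[0,\infty)^m$, we have $\mathcal{E}(\be)\asymp\alpha^*(\be)$.\hfill$\blacksquare$
\end{theorem}

\begin{remark}
With a common level $\epsilon$, the least $m$ that satisfies Eq. \eqref{eq:support} is of order $(V+R(0)/\epsilon)/\alpha$. Only the two endpoints of the interval $[0,V]$ matter in that case. The gain from using several levels comes from the values of $R$ in between.
\end{remark}

\section{Mechanism Design Problem}
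\label{sec:mech}

We use the market of \cite{AES} in which the terms of trade are fixed before any record is released.
\begin{itemize}
\item Seller $i$ holds a record and a privacy sensitivity $c_i\ge0$. The records are iid from an unknown $\mathcal{D}\in\mathcal{P}$ and are independent of the sensitivities.
\item A mechanism maps the reported sensitivities $\bc$ to privacy levels $\be(\bc)$ and payments $\boldsymbol{t}(\bc)$. The buyer then trains an $\be(\bc)$-differentially private classifier.
\item The cost to seller $i$ is $c_i\epsilon_i-t_i$. The mechanism is \emph{incentive compatible} (IC) if a truthful report minimizes this cost whatever the others report. It is \emph{individually rational} (IR) if a truthful seller's cost is never positive.
\end{itemize}

\subsection{Buyer's Objective}
We take the error term in the worst case over $\mathcal{P}$, so that the buyer's cost is
\[
\mathcal{J}(\bc)=\mathcal{E}(\be(\bc))+\gamma\sum_{i=1}^mt_i(\bc),\qquad\gamma>0.
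\]
A mechanism \emph{uses $\ell$ levels} if $\be(\bc)$ has at most $\ell$ levels for every $\bc$. In the next section we make the following assumption. It holds whenever the density of the sensitivities is bounded above and below near zero, which is a quantitative form of the condition in \cite{AES}. We do not need monotone virtual costs.

\begin{assumption}\label{ass:pdf}
The $c_i$ are iid with a continuous distribution function $F$. For some $\Gamma\ge1$, we have $F(c)\le\Gamma c$ for all $c\ge0$ and $F(c)\ge c/\Gamma$ for $0\le c\le1/\Gamma$.
\end{assumption}

For $\ell\in\{1,2,\dots,\infty\}$, let $\mathcal{J}^*_\ell$ be the infimum of $\E_{\bc}[\mathcal{J}(\bc)]$ over IC and IR mechanisms that use $\ell$ levels.

\section{Solving the Mechanism Design Problem}
\label{sec:solve}

Let $\log^{(j)}$ be the $j$-fold iterate of $x\mapsto\log\max\{x,1\}$, with $\log^{(\infty)}=0$. Let $\log^*x$ be the least $j\ge1$ with $\log^{(j)}x\le1$. The quantity that governs the number of levels is
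\[
Q=Q(\alpha)=V/\kappa\le n.
\]
Our mechanism posts a few offers, each of which buys a fixed amount of privacy loss at a fixed unit price.

\begin{algorithm}[H]\caption{Posted Menu}\label{alg:menu}
\textbf{Given:} $\alpha$, $\ell$, $m$ and $\Gamma$.\\
\textbf{Step 1:} Let $J=\min\{\ell,\log^*Q\}$. Set $k_0=0$, $k_J=V$, and $k_j=V/(\log^{(j)}Q)^2$ for $0<j<J$.\\
\textbf{Step 2:} For $1\le j\le J$, set $N_j=\lceil2k_j/\alpha\rceil$, $\delta_j=R(k_{j-1})/k_j$ and $p_j=2\Gamma N_j/m$.\\
\textbf{Step 3:} Give seller $i$ the terms $\epsilon_i=\sum_j\delta_j\I_{\{c_i\le p_j\}}$ and $t_i=\sum_jp_j\delta_j\I_{\{c_i\le p_j\}}$.
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:market}
Let Assumption \ref{ass:pdf} hold, and let $\ell\in\{1,2,\dots,\infty\}$. Suppose that $\alpha\in[6\Gamma^2V/m,1]$ solves
\begin{equation}\label{eq:fixed}
\alpha^3=\frac{\gamma V}m\Big(R(V,\alpha)+n\log^{(\ell)}Q(\alpha)\Big).
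\end{equation}
Then $\mathcal{J}^*_\ell\asymp\alpha$, with constants that depend only on $\Gamma$. The upper bound is attained by Algorithm \ref{alg:menu}, which is IC and IR.\hfill$\blacksquare$
\end{theorem}

For fixed $n,\rho,\gamma$, the right side of Eq. \eqref{eq:fixed} is continuous and nonincreasing in $\alpha$, and it is of order $1/m$. Hence, for all large $m$ there is a unique solution, and it satisfies the hypothesis. The formula is simplest for $\rho=n^{-1/2}$, the typical size of the inner product of two random unit vectors.

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem \ref{thm:market}, let $\rho=n^{-1/2}$ and $\bar m=m/(\gamma n^2)\ge e$. Then
\[
\mathcal{J}^*_\ell\asymp\bigg(\frac{1+\log^{(\ell)}\min\{n,\log\bar m\}}{\bar m}\bigg)^{1/3}.
\]
Consequently, $\log^*\min\{n,\log\bar m\}-\mathcal{O}(1)$ levels are necessary and sufficient to come within a constant factor of $\mathcal{J}^*_\infty$.\hfill$\blacksquare$
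\end{corollary}

\subsection{Discussion}
\begin{itemize}
\item A seller's terms in Algorithm \ref{alg:menu} depend only on that seller's report. The mechanism therefore also solves the online problem of \cite{AES}, within a constant factor of the best offline mechanism.
\item The lower bound uses IR but not IC. It applies even to a buyer who knows the sensitivities.
\item One level is enough in low and in high dimension. If $n\le1/\rho$, then $R(V)\gtrsim n\log n$. If $n\ge L/\rho^2$, then $Q\le1$. In both cases the first term in Eq. \eqref{eq:fixed} dominates.
\item As in \cite{AES}, costs are linear in $\epsilon_i$. We impose no ceiling on the levels, and in the setting of Corollary \ref{cor:main} the cheapest sellers receive a level of order up to $\log^3n$.
\end{itemize}

\section{Extension to Arbitrary Sensitivities}
\label{sec:free}

We now let $\bc\in[0,\infty)^m$ be arbitrary, with order statistics $c_{(1)}\le\dots\le c_{(m)}$ and ties broken by index. The benchmark is a buyer who knows $\bc$ and pays each seller exactly its cost:
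\[
\mathrm{OPT}(\bc)=\inf_{\be}\Big[\mathcal{E}(\be)+\gamma\sum_ic_i\epsilon_i\Big].
\]
Our mechanism superimposes several uniform-price allocations of the kind used in \cite{GR}, and it selects the target error from the reports.

\begin{algorithm}[H]\caption{Prior-Free Mechanism}\label{alg:free}
\textbf{Step 1:} Let $J=\lfloor\log_2\log_2V\rfloor$. Set $k_0=V$, $k_j=V2^{-2^j}$ for $1\le j\le J$, and $k_{J+1}=0$.\\
\textbf{Step 2:} For each $\alpha\in\{1,\frac12,\frac14,\dots\}$, set $r_0=R(k_1,\alpha)$ and $r_j=R(k_{j+1},\alpha)-R(k_j,\alpha)$ for $1\le j\le J$. Set $N_j=\lceil2k_j/\alpha\rceil$ and $\delta_j=r_j/k_j$. Call $\alpha$ \emph{admissible} if $N_0<m$ and $\gamma\Pi(\alpha)\le\alpha$, where
\[
\Pi(\alpha)=\sum_{j=0}^J\delta_jN_jc_{(N_j+1)}.
\]
\textbf{Step 3:} If no value is admissible, buy nothing. Otherwise, take the smallest admissible value $\hat\alpha$, and let $\epsilon_i$ be the sum of the $\delta_j$ for which $i$ is among the $N_j$ cheapest sellers.\\
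\textbf{Step 4:} Pay $t_i=c_i\epsilon_i(\bc)+\int_{c_i}^\infty\epsilon_i(z,\bc_{-i})\,dz$.
\end{algorithm}

\begin{theorem}\label{thm:free}
(a) Algorithm \ref{alg:free} is IC and IR, uses at most $1+\log_2\log_2V$ levels, and satisfies $\mathcal{J}(\bc)\lesssim\mathrm{OPT}(\bc)$ for every $\bc$.

(b) For every $A\ge1$ there is $\xi_A>0$ such that the following holds for all large $n$ and $\rho=n^{-1/2}$. There are $m$, $\gamma$ and $\bc$ for which every $\be$ with $\mathcal{E}(\be)+\gamma\sum_ic_i\epsilon_i\le A\cdot\mathrm{OPT}(\bc)$ has at least $\xi_A\log\log n$ levels.\hfill$\blacksquare$
\end{theorem}

\section{Conclusion}
For separable data, the minimax error is determined by the tail sums of the privacy levels. It follows that a buyer needs an unbounded but very slowly growing number of levels: about $\log^*n$ when the sensitivities have a bounded positive density near zero, and of order $\log\log n$ in the worst case.

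Our results concern statistical cost only. Algorithm \ref{alg:learn} samples from densities that need not be log-concave, and we make no claim about its running time. It also outputs a vote of five linear classifiers, and we do not know whether a single one can attain Theorem \ref{thm:minimax}. The number of levels needed with noisy labels is another open question.

\section{Omitted Proofs}
\label{sec:proofs}

We use the following standard facts, in which the $\sigma_i$ are independent uniform signs and the $v_i$ are real numbers.
\begin{enumerate}
\item[(F1)] If $\|\bx\|,\|\bx'\|\le1$ and $0<t\le1/2$, then $\Prob[|(G\bx)^TG\bx'-\bx^T\bx'|>t]\le4e^{-n_1t^2/8}$. This is the Johnson--Lindenstrauss lemma applied to $\bx\pm\bx'$ \cite{Vempala}.
\item[(F2)] If $\bw$ is uniform in the unit ball of $\mathbb{R}^{\bar n}$, $\|\bz\|\le1$ and $t\ge0$, then $\Prob[\bw^T\bz>t]\le e^{-\bar nt^2/2}$ \cite{Ball}.
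\item[(F3)] If $g$ is $\Lambda$-Lipschitz and $\|\bz^i\|\le1$, then $\E\sup_{\|\bw\|\le1}\sum_i\sigma_iv_ig(\bw^T\bz^i)\le\Lambda\|\bv\|$, by the contraction principle \cite{Vershynin}.
\item[(F4)] If $O$ ranges over the affine halfspaces of $\mathbb{R}^{\bar n}$, then $\E\sup_O|\sum_i\sigma_iv_i\I_{\{\bz^i\in O\}}|\lesssim\sqrt{\bar n}\,\|\bv\|$. This is Dudley's inequality with the covering bound for VC classes, applied to the measure with weights $v_i^2/\|\bv\|^2$ \cite{Vershynin}.
\item[(F5)] With probability $1/2$, the order statistics of $m$ independent uniform variables on $[0,1]$ satisfy $U_{(i)}\ge i/(2m)$ for all $i$ \cite{Daniels}.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:upper}}
\begin{proof}
\emph{Step 1: Existence of the weights.} We first show that
\begin{equation}\label{eq:budget}
k_b\ge1\quad\text{and}\quad R(k_b)\gtrsim(2b+1)\bar n\qquad\text{for }0\le b\le B.
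\end{equation}
If $B=0$, then $k_0=V\ge1$. If $B>0$, then $\rho^{-2}2^{-B}\ge\kappa\ge1$. This gives the first claim. If $n\le n_1$, then $\kappa\le98\rho^{-2}$, so in both cases $k_b+\kappa\le99\rho^{-2}2^{-b}$. Hence $R(k_b)\ge n\log(1+2^b/99)\gtrsim(2b+1)n$. If $n>n_1$, then $B=0$ and $V+\kappa\le2n/L$, so
\[
R(V)\ge n\log\Big(1+\frac{L}{2n\rho^2}\Big)\ge\frac L{4\rho^2}\gtrsim n_1.
\]

Let $\delta_j=\epsilon_j-\epsilon_{j+1}$, with $\epsilon_{m+1}=0$. For $j\ge5$, let $\bu_j$ be the uniform probability vector on $\{1,\dots,\lfloor j/5\rfloor\}$. Then
\[
(\epsilon_{5i}/2)_i=\sum_{j\ge5}\mu_j\bu_j,\qquad\mu_j=\lfloor j/5\rfloor\delta_j/2\ge j\delta_j/18,\qquad\|\bu_j\|^2\le9/j.
\]
Allow band $b$ to use the indices $j>k_b/\alpha$, all of which are at least $5$. Since $\sum_{j>s}j\delta_j\ge T(s)$, their total mass $\sum\mu_j$ is at least $T(k_b/\alpha)/18$. By Eqs. \eqref{eq:support} and \eqref{eq:budget}, this is at least $(2b+1)\lambda\ge\lambda_0+\dots+\lambda_b$ when $\xi$ is small enough.

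We can therefore process $b=0,\dots,B$ in order and give band $b$ a total $\lambda_b$ of the unused mass on its allowed indices. This defines $\ba_b$ as a convex combination of the allowed $\bu_j$, and the first two conditions of Eq. \eqref{eq:weights} follow. The bands $b<b_0$ share the values $k_b=n$ and $\lambda_b=\lambda$. Replacing their vectors by their average gives the third condition and preserves the other two.

\emph{Step 2: Privacy.} The map $\Phi$ and the weights do not depend on the data. Seller $j$ enters at most one of the five functions $H$, through a term with values in $[0,\epsilon_j/2]$. Changing its record changes both $e^{-H}$ and its integral by a factor of at most $e^{\epsilon_j/2}$.

\emph{Step 3: The projection.} Let $\bar\bw=\Phi(\bw^*)$, so that $\|\bar\bw\|\le1$. For a fresh record put $\bz=y\Phi(\bx)$, and let $q=\Prob[\bar\bw^T\bz<\bar\rho\mid\Phi]$. If $n\le n_1$, then $q=0$. Otherwise, apply (F1) with $t=\rho/2$ to the pairs $(\bw^*,\bw^*)$, $(\bx,\bx)$ and $(\bw^*,\bx)$. This gives $\E q\le12e^{-3L}\le\alpha$. We now condition on $\Phi$ and put $\beta=\alpha+q$. It suffices to bound the conditional error by a constant multiple of $\beta$.

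\emph{Step 4: The empirical loss.} Consider one of the five draws. Write $\hat\E_bf=\sum_ia_{b,i}f(\bw,\bz^i)$ and $\chi_b=\phi_b-\phi_{b+1}\ge0$. We claim that
\begin{equation}\label{eq:emp}
\E\Big[\sum_{b<B}\hat\E_b\chi_b+\hat\E_B\phi_B\Big]\lesssim\beta,
\end{equation}
where the expectation is over the data and $\bw$. Let $\pi$ be the law of $\bw$ given the data, and let $\pi_0$ be the uniform law on the ball. By the Gibbs variational principle, every law $\nu$ on the ball satisfies
\begin{equation}\label{eq:gibbs}
\E_\pi H+\KL(\pi\|\pi_0)\le\E_\nu H+\KL(\nu\|\pi_0).
\end{equation}
The map $\tau(\bw)=(\bw+\bar\bw)/2$ sends the ball into itself and has Jacobian $2^{-\bar n}$. Taking the image of a law under $\tau$ therefore adds $\bar n\log2$ to its divergence from $\pi_0$. If $\bar\bw^T\bz\ge\bar\rho$, then $u(\bar\bw,\bz)=0$, and convexity gives
\begin{equation}\label{eq:shift}
u(\tau\bw,\bz)\le u(\bw,\bz)/2,\qquad\text{so that}\qquad\phi_b(\tau\bw,\bz)\le\phi_{b+1}(\bw,\bz).
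\end{equation}

If $B>0$, then $q=0$, so $H(\bw)-H(\tau\bw)\ge\lambda\sum_{b<B}\hat\E_b\chi_b$ almost surely. Let $\nu$ in Eq. \eqref{eq:gibbs} be the image of $\pi$ under $\tau$. We obtain
\[
\E_\pi\sum_{b<B}\hat\E_b\chi_b\le\frac{\bar n\log2}\lambda\lesssim\alpha.
\]
Note that one contraction controls all these bands together, so that no factor $B$ is lost.

For the last band, let $\nu$ be the image of $\pi_0$ under $\tau^{B+5}$. Put $\bar\kappa=1+\bar n/L$. In both cases of the first step of Algorithm \ref{alg:learn} we have $2^{B+1}\ge\max\{1,\bar\rho^{-2}/\bar\kappa\}$, and hence $2^{B+1}\bar\rho\ge\bar\kappa^{-1/2}$. Suppose that $\bar\bw^T\bz\ge\bar\rho$. By Eq. \eqref{eq:shift}, all the $\phi_b(\tau^{B+5}\bw,\bz)$ vanish unless $u(\bw,\bz)>2^{B+3}$, which requires
\[
-\bw^T\bz>(2^{B+3}-1)\bar\rho\ge3\bar\kappa^{-1/2}.
\]
This is impossible if $\bar\kappa\le9$. Otherwise $\bar\kappa\le2\bar n/L$, and by (F2) the event has $\pi_0$-probability at most $e^{-2L}\le\alpha$. Averaging Eq. \eqref{eq:gibbs} over the data gives
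\[
(B+1)\lambda\,\E[\hat\E_B\phi_B]\le\E H\le(2B+1)\lambda\beta+(B+5)\bar n\log2.
\]
Dividing by $(B+1)\lambda$ completes the proof of Eq. \eqref{eq:emp}.

\emph{Step 5: The error on a fixed set.} Let $P$ be the law of $\bz$, and fix a measurable set $A$. Let $f$ be $\phi_b$, or $\phi_b-\phi_{b'}$ with $b'>b$. Then
\begin{equation}\label{eq:dev}
\E\sup_{\|\bw\|\le1}\big(\E_P[\I_Af]-\hat\E_b[\I_Af]\big)\lesssim\min\Big\{\sqrt{\bar n},\frac{2^{-b}}{\bar\rho}\Big\}\sqrt{\frac{\alpha P(A)}{k_b}}.
\end{equation}
Indeed, symmetrization bounds the left side by $2\E\sup_{\bw}\sum_i\sigma_iv_if(\bw,\bz^i)$, where $v_i=a_{b,i}\I_A(\bz^i)$ and $\E\|\bv\|\le\|\ba_b\|\sqrt{P(A)}$. The function $f$ is $2^{2-b}/\bar\rho$-Lipschitz in $\bw^T\bz$, so (F3) applies. Each $\phi_b(\bw,\cdot)$ is an average of indicators of halfspaces, so (F4) applies as well.

If $\bw^T\bz\le0$, then $\phi_0=1$. We decompose
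\[
\phi_0=(\phi_0-\phi_{b_0})+\sum_{b_0\le b<B}\chi_b+\phi_B
\]
and apply Eq. \eqref{eq:dev} to each term.
\begin{itemize}
\item The first term is zero unless $b_0>0$. In that case $k_0=n$, and its deviation is $\lesssim\sqrt{\alpha P(A)}$.
\item For $b_0\le b<B$ we have $k_b=\rho^{-2}2^{-b}$, and the deviation is $\lesssim2^{-b/2}\sqrt{\alpha P(A)}$.
\item For the last term, $\min\{\bar n,4^{-B}\bar\rho^{-2}\}\le64k_B$, and the deviation is $\lesssim\sqrt{\alpha P(A)}$.
\end{itemize}
Since $\ba_b=\ba_0$ for $b<b_0$, the sum of the empirical terms is bounded by Eq. \eqref{eq:emp}. Let $p(\bz)=\Prob[\bw^T\bz\le0]$, where the probability is over the data and $\bw$. We have shown that
\begin{equation}\label{eq:local}
\E_P[\I_A\,p]\lesssim\beta+\sqrt{\beta P(A)}.
\end{equation}

\emph{Step 6: The vote.} For $t\in(0,1)$, Eq. \eqref{eq:local} with $A=\{p>t\}$ gives $tP(A)\lesssim\beta+\sqrt{\beta P(A)}$, and hence $P(p>t)\lesssim\beta/t^2$. Given $\Phi$, the five draws are iid. The vote errs only if at least three of them have $\bw_r^T\bz\le0$. Its error is therefore at most
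\[
10\,\E_P[p^3]=30\int_0^1t^2P(p>t)\,dt\lesssim\beta.\qedhere
\]
\end{proof}

\subsection*{Auxiliary Lemmas for the Proof of Theorem \ref{thm:minimax}}

Our hard instances hide a uniformly random array $\theta=(\theta_{j,t})$ with $K$ rows $\theta_j$, each consisting of $d$ symbols from an alphabet of size $M\ge2$. A record is a function of $\theta$ and of a seed, which takes finitely many values and is independent of $\theta$. Each seed also determines a \emph{reference record} that does not depend on $\theta$. We call this a \emph{$(K,M,d)$-family} if, for every $p\in(0,1/M]$, the law of the seed can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] For every $\theta$, the law of the record belongs to $\mathcal{P}$.
\item[(ii)] Each seed belongs to at most one of $K$ blocks. For a seed in block $j$, the record depends on $\theta$ only through $\theta_j$. For a seed in no block, the record equals its reference.
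\item[(iii)] For each $j$ and $\theta$, the probability that the seed is in block $j$ and the record differs from its reference is at most $p/K$.
\item[(iv)] A classifier $h$ and the symbols $\theta_{j,1},\dots,\theta_{j,t-1}$ determine a guess of $\theta_{j,t}$. The error of $h$ is at least $p$ times the fraction of wrong guesses.
\end{enumerate}

\begin{lemma}\label{lem:info}
Suppose that a $(K,M,d)$-family exists. If $s\ge0$ and $0<p\le1/M$ satisfy $sp\le K/20$ and $pT(s)\le\frac14Kd\log M$, then $\mathcal{E}(\be)\ge p/20$.
\end{lemma}
\begin{proof}
Suppose that an $\be$-differentially private algorithm $\mathbb{A}$ has expected error less than $p/20$ for every $\theta$. Restrict its output $h$ to the finitely many points of the family. Write $\mathsf{H}$ for entropy, $\mathsf{I}$ for mutual information, and $Z=Kd\log M$. The binary entropy of $1/20$ is less than $0.29\log2$. By (iv), the chain rule, Fano's inequality and concavity, $\mathsf{H}(\theta\mid h)\le(0.29+0.05)Z$. Hence $\mathsf{I}(\theta;h)\ge0.66Z$.

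Let $U$ be the vector of all $m$ seeds. Set $Y_j=\theta_j$ if some seller $i\le s$ has a seed in block $j$ and a record different from its reference. Otherwise let $Y_j$ be a blank symbol. By (iii), the first case has probability at most $sp/K\le1/20$, so $\mathsf{H}(Y)\le0.34Z$.

Let $D'$ be the dataset $D$ with the records of all sellers $i>s$ replaced by their references. By (ii), $D'$ is a function of $(U,Y)$. Applying the definition of privacy one record at a time shows that $\KL(\mathbb{A}(D)\|\mathbb{A}(D'))$ is at most the sum of the $\epsilon_i$ over the positions where $D$ and $D'$ differ. Thus, by (iii),
\[
\mathsf{I}(\theta;h\mid U,Y)\le\E\,\KL(\mathbb{A}(D)\|\mathbb{A}(D'))\le pT(s)\le Z/4.
\]
Since $U$ is independent of $\theta$, we get $\mathsf{I}(\theta;h)\le\mathsf{H}(Y)+\mathsf{I}(\theta;h\mid U,Y)\le0.59Z$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:family}
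For all $\alpha\in(0,1]$ and $k\in[0,V]$, there is a $(K,M,d)$-family with $K\gtrsim k$, $M\le e/\alpha$ and $Kd\log M\gtrsim R(k,\alpha)$.
\end{lemma}
\begin{proof}
Write $x=\rho^{-2}/(k+\kappa)$, $g=\log(1+x)$ and $R=R(k,\alpha)=ng$.

\emph{Case 1: $R\le20VL$.} We use point functions, with $d=1$. Set
\[
K=\min\big\{\lceil k+R/L\rceil,\lfloor n/3\rfloor,\lfloor(36\rho)^{-2}\rfloor\big\},\qquad n'=\lfloor n/K\rfloor-2,\qquad r=3(\rho\sqrt K)^{1/2}.
\]
Then $K\ge1$, $K\gtrsim k$, $KL\gtrsim R$, $n'\ge n/(5K)$ and $r\le1/2$. Let $M=\lfloor\min\{r^{-n'},e/\alpha\}\rfloor\ge2$. By a comparison of volumes, the unit ball of $\mathbb{R}^{n'}$ contains points $\bv_1,\dots,\bv_M$ at pairwise distances at least $r$.

Take $K$ disjoint groups of $n'+2$ coordinates. Let $\bx_{j,a}$ equal $(\bv_a,\|\bv_a\|^2,1)/\sqrt3$ on group $j$ and zero elsewhere. Each seed $(j,a)$ has probability $p/K$ and belongs to block $j$. Its record is $\bx_{j,a}$, labeled $+1$ if $a=\theta_j$ and $-1$ otherwise. Its reference is $(\bx_{j,a},-1)$. The remaining probability goes to the fixed point $(\boldsymbol{0},-1,0)$ of the first group, labeled $+1$.

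Let $\bw$ equal $(2\bv_{\theta_j},-1,r^2/2-\|\bv_{\theta_j}\|^2)$ on group $j$. Then $\|\bw\|^2\le6K$ and
\[
\sqrt3\,\bw^T\bx_{j,a}=r^2/2-\|\bv_a-\bv_{\theta_j}\|^2.
\]
So $\bw/\|\bw\|$ has margin at least $r^2/(2\sqrt{18K})\ge\rho$ on all the records, which gives (i). Properties (ii) and (iii) hold by construction. For (iv), guess the first $a$ with $h(\bx_{j,a})=+1$, or $1$ if there is none. A wrong guess forces an error on one of the points $\bx_{j,a}$.

It remains to bound $K\log M$. Since $1/(\rho^2K)\ge1296$, we have
\[
\log\frac1r=\frac14\log\frac1{81\rho^2K}\ge\frac1{12}\log\Big(1+\frac1{\rho^2K}\Big).
\]
Also $K\le1+k+ng/L\le(k+\kappa)(1+g)$, so $1/(\rho^2K)\ge x/(1+g)$. The ratio $\log(1+x/(1+g))/g$ is a positive continuous function of $x$ that tends to $1$ at $0$ and at $\infty$. Hence $\log(1/r)\gtrsim g$, and
\[
K\log M\ge\tfrac12\min\{Kn'\log(1/r),KL\}\gtrsim R.
\]

\emph{Case 2: $R>20VL$.} We use thresholds, with $M=2$ and the alphabet $\{0,1\}$. Since $x\le L/(\rho^2n)$, we have $R\le nx\le L\rho^{-2}$. This forces $V=n$ and $g>20L$. Moreover, $\log(1/(\rho^2n))\ge\log x-\log L\ge0.9g$. Set
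\[
K=\lfloor n/2\rfloor,\qquad d=\big\lfloor\log_2\big(1/(4\rho\sqrt K)\big)\big\rfloor\ge g/3.
\]
Then $K\gtrsim k$ and $Kd\log2\gtrsim R$.

Take $K$ disjoint pairs of coordinates. In binary notation, let $\omega_j=0.\theta_{j,1}\cdots\theta_{j,d}1$ and $\omega_{j,t}=0.\theta_{j,1}\cdots\theta_{j,t-1}1$. Each seed $(j,t)$ has probability $p/(Kd)$ and belongs to block $j$. Its record is the point $(1,-\omega_{j,t})/\sqrt2$ on pair $j$, labeled $2\theta_{j,t}-1$. The remaining probability goes to the point $(0,1)$ of the first pair, labeled $+1$. This last record is also the reference of every seed.

Let $\bw$ equal $(\omega_j,1)$ on pair $j$, so that $\|\bw\|^2\le2K$. The difference $\omega_j-\omega_{j,t}$ has the sign of the label and absolute value at least $2^{-d-1}$. The margin is thus at least $2^{-d}/(4\sqrt K)\ge\rho$, which gives (i). Properties (ii) and (iii) hold by construction. For (iv), read the guess from the value of $h$ at the point of seed $(j,t)$.
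\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
Proposition \ref{prop:upper} and the bound $\mathcal{E}\le1$ give $\mathcal{E}(\be)\lesssim\alpha^*(\be)$. Conversely, let $\alpha<\alpha^*(\be)$. Then $\alpha T(k/\alpha)<R(k,\alpha)$ for some $k\in[0,V]$. Take the family of Lemma \ref{lem:family}, $s=k/\alpha$ and $p=\xi'\alpha$. For a small enough absolute constant $\xi'>0$,
\[
pM\le e\xi'\le1,\qquad sp=\xi'k\le K/20,\qquad pT(s)\le\xi'R(k,\alpha)\le\tfrac14Kd\log M.
\]
Lemma \ref{lem:info} gives $\mathcal{E}(\be)\ge\xi'\alpha/20$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:market} and Corollary \ref{cor:main}}
\begin{proof}
In this proof, constants may depend on $\Gamma$. Eq. \eqref{eq:R} gives
\begin{equation}\label{eq:Rfacts}
R(k)\le R(V)+n\log\frac{V+\kappa}{k+\kappa}\qquad\text{for }k\le V.
\end{equation}
It also gives $R(V)\ge n\log(3/2)$ if $Q>1$, and $R(0)\le2R(V)$ if $Q\le1$.

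\emph{Upper bound.} A truthful seller in Algorithm \ref{alg:menu} receives exactly the offers on which it makes no loss, so the mechanism is IC and IR. The prices $p_j$ are nondecreasing in $j$, so it uses at most $J\le\ell$ levels.

Let $y_j=\log^{(j)}Q$. For $1\le j<J$ we have $1<y_j\le\log V$, and each of these numbers is at least twice the next. Hence $\sum_{j<J}1/y_j\le2$, every $k_j$ with $j\ge1$ is at least $1$, and $\sum_{j\ge1}1/k_j\le(1+2\log^2V)/V\lesssim1$.

It follows that $N_j\le3k_j/\alpha$ and $p_j\le1/\Gamma$, so the expected number of sellers who take offer $j$ is at least $2N_j$. By the Chernoff bound, fewer than $N_j$ take it with probability at most $e^{-N_j/4}\le2\alpha/k_j$. The sum of these probabilities is $\lesssim\alpha$. If every offer $j$ has at least $N_j$ takers, then for $k\in[k_{j-1},k_j]$,
\[
\alpha T(k/\alpha)\ge\delta_j(\alpha N_j-k)\ge\delta_jk_j=R(k_{j-1})\ge R(k).
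\]
So $\be$ supports $\alpha$ on this event, and $\E_{\bc}[\mathcal{E}(\be(\bc))]\lesssim\alpha$ by Theorem \ref{thm:minimax}.

The expected payment is
\[
\sum_j\delta_jp_j\,mF(p_j)\lesssim\frac1{\alpha^2m}\sum_jk_jR(k_{j-1}).
\]
If $Q\le1$, then $J=1$ and the last sum is at most $2VR(V)$. If $Q>1$, then Eq. \eqref{eq:Rfacts} gives $R(k_{j-1})\le R(V)+n(2y_j+1)$. The sum is then at most
\[
\sum_{j<J}\frac V{y_j^2}\big(R(V)+3ny_j\big)+V\big(R(V)+n(2y_J+1)\big)\lesssim V\big(R(V)+n\log^{(\ell)}Q\big),
\]
because $n\lesssim R(V)$ and $y_J\le1+\log^{(\ell)}Q$. By Eq. \eqref{eq:fixed}, $\gamma$ times the expected payment is $\lesssim\alpha$.

\emph{Lower bound.} We claim that a sorted vector $\be$ that has at most $\ell$ levels and supports $\alpha$ satisfies
\begin{equation}\label{eq:moment}
\alpha^2\sum_ii\epsilon_i\gtrsim V\big(R(V)+n\log^{(\ell)}Q\big).
\end{equation}
First, $\sum_ii\epsilon_i=\int_0^\infty T(s)\,ds\ge(V/\alpha)T(V/\alpha)\ge VR(V)/\alpha^2$. This proves the claim if $Q\le1$ or $\ell=\infty$, so assume that neither holds.

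Let $0=N_0<N_1<N_2<\cdots$ be such that $\epsilon_i=\sum_j\delta_j\I_{\{i\le N_j\}}$, with at most $\ell$ terms and all $\delta_j>0$. Put $\eta_j=N_j\delta_j$. Then
\begin{equation}\label{eq:layers}
T(N_{j-1})\le\sum_{j'\ge j}\eta_{j'}.
\end{equation}
Let $S=\max\{1,2\alpha^2\sum_ii\epsilon_i/(Vn)\}$ and $v_j=V/(\alpha N_j)$, with $v_0=\infty$. Since $\sum_jN_j\eta_j\le2\sum_ii\epsilon_i$, Eq. \eqref{eq:layers} gives $\alpha T(N_{j-1})\le Snv_j$.

Because $T(V/\alpha)>0$, there is a first index $j^*\le\ell$ with $v_{j^*}<1$. For $j\le j^*$, apply Eq. \eqref{eq:support} at $k=\alpha N_{j-1}\le V$ to get
\[
Sv_j\ge\log\Big(1+\frac V{k+\kappa}\Big)\ge\log\frac{\min\{v_{j-1},Q\}}2.
\]
Put $g_j=\max\{1,\min\{v_j,Q\}\}$, so that $g_0=Q$ and $g_{j^*}=1$. Then $g_{j-1}\le2e^{Sg_j}$. This follows from the last display if $v_j\le Q$, and from $g_{j-1}\le Q=g_j$ otherwise. Since $8S\le e^{3S}$, we obtain $4Sg_{j-1}\le\exp(4Sg_j)$. Iterating gives $\log^{(\ell)}Q\le\log^{(j^*)}Q\le4S$. Together with $n\lesssim R(V)$, this proves Eq. \eqref{eq:moment}.

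By (F5) and Assumption \ref{ass:pdf}, with probability at least $1/2$ we have $c_{(i)}\ge i/(2\Gamma m)$ for all $i$. Fix such a vector $\bc$. If $\be(\bc)$ does not support $\alpha$, then $\mathcal{E}(\be(\bc))\gtrsim\alpha$ by Theorem \ref{thm:minimax}. If it does, then IR and the rearrangement inequality bound the total payment below by $\sum_ii\epsilon_i/(2\Gamma m)$, with $\be$ sorted. By Eqs. \eqref{eq:moment} and \eqref{eq:fixed}, $\gamma$ times this quantity is $\gtrsim\alpha$. As $\mathcal{J}(\bc)\ge0$ always, the theorem follows.

\emph{The corollary.} For $\rho=n^{-1/2}$ we have $V=n$, $R(V)\asymp n$ and $Q\asymp\min\{n,L\}$. Eq. \eqref{eq:fixed} becomes $\alpha^3\bar m\asymp1+\log^{(\ell)}Q$. The right side lies between $1$ and $1+\log L$, so $L\asymp\log\bar m$. Multiplying the argument of $\log^{(\ell)}$ by a constant changes its value by at most a constant, uniformly in $\ell$. This gives the formula. Finally, $\log^{(\ell)}x\le C$ implies $\ell\ge\log^*x-\log^*C$, while $\ell=\log^*x$ gives $\log^{(\ell)}x\le1$.
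\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}
\begin{proof}
\emph{Part (a): Incentives.} The map $s\mapsto\log(1+\rho^{-2}/s)$ is convex and decreasing, and $\kappa$ increases with $\alpha$. So every $\delta_j$ and every $N_j$ is nonincreasing in $\alpha$. If seller $i$ raises its report, then each $\Pi(\alpha)$ weakly increases. The admissible set shrinks, $\hat\alpha$ weakly increases, and the rank of $i$ weakly increases. Thus each term of $\epsilon_i$ is nonincreasing in the report.

A nonincreasing, integrable allocation with the payments of Step 4 is IC and IR \cite{Myerson,AT}. If seller $i$ receives the $j$th term at $\bc$, then this term vanishes for reports above $c_{(N_j+1)}$. Hence it contributes at most $\delta_jc_{(N_j+1)}$ to $t_i$, and $\gamma\sum_it_i\le\gamma\Pi(\hat\alpha)\le\hat\alpha$.

\emph{Part (a): Performance.} For $k\in[k_{j+1},k_j]$, the allocation built for a value $\alpha$ satisfies
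\[
\alpha T(k/\alpha)\ge r_0+\dots+r_j=R(k_{j+1})\ge R(k).
\]
It therefore supports $\alpha$, and $\mathcal{J}(\bc)\lesssim\hat\alpha$. In all cases $\mathcal{J}(\bc)\le2$.

We next show that
\begin{equation}\label{eq:double}
R(k_{j+1})\le5R(k_j)\qquad\text{for }0\le j\le J.
\end{equation}
Let $x_j=\rho^{-2}/(k_j+\kappa)$. If $j=0$ or $k_j\le\kappa$, then $x_{j+1}\le5x_j$, which suffices. Otherwise $x_j\ge\rho^{-2}/(2k_j)$ and $k_{j+1}+\kappa\ge k_j^2/V$. Then $x_{j+1}\le4x_j^2$, so $1+x_{j+1}\le(1+x_j)^4$.

Now fix any $\be'$, with tail sums $T'$, and let $X=\mathcal{E}(\be')+\gamma\sum_ic_i\epsilon_i'$. By Theorem \ref{thm:minimax}, $0<\alpha^*(\be')\le CX$ for an absolute constant $C\ge2$. Let $\alpha$ be the smallest integer power of two that exceeds $3CX$. If $\alpha>1$, then $\mathcal{J}(\bc)\le2\lesssim X$. Otherwise $\be'$ supports $\alpha/3$. In particular $T'(3V/\alpha)>0$, so $m>3V/\alpha\ge N_0$.

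For an integer $0\le s\le N_0$, let $j$ be the largest index with $N_j\ge s$. Then $s\le3k_j/\alpha$, and Eq. \eqref{eq:double} gives
\[
\sum_{j':N_{j'}\ge s}\delta_{j'}N_{j'}\le\frac3\alpha R(k_{j+1},\alpha)\le\frac{15}\alpha R(k_j,\alpha/3)\le5T'(s).
\]
Multiply by $c_{(s+1)}-c_{(s)}$, where $c_{(0)}=0$, and sum over $s$. Summation by parts and the rearrangement inequality give $\Pi(\alpha)\le5\sum_ic_i\epsilon_i'$. Hence $\gamma\Pi(\alpha)\le5X\le\alpha$, so $\alpha$ is admissible. We conclude that $\mathcal{J}(\bc)\lesssim\hat\alpha\le\alpha\lesssim X$.

\emph{Part (b).} Let
\[
m=\lceil ne^{2n}\rceil,\qquad g(s)=\log(em/s),\qquad c_i=\frac1{g(i)},\qquad\gamma=\frac n{m^2\log\log n}.
\]
Consider the allocation of Algorithm \ref{alg:free} built for the value $4n/m$. It has $N_j<mk_j/n$, so $c_{N_j}\lesssim2^{-j}$. By Eq. \eqref{eq:double}, it has $r_j\lesssim n2^j$. Each $j$ therefore contributes $\lesssim m$ to $\sum_ic_i\epsilon_i$, and $\mathrm{OPT}(\bc)\lesssim n/m$.

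From now on, constants may depend on $A$. Let $\be$ be as in the statement. We may sort it, since this does not increase its cost. For some constant $A'\ge1$, it supports $\alpha=A'n/m$ by Theorem \ref{thm:minimax}, and
\begin{equation}\label{eq:cheap}
\sum_ic_i\epsilon_i\lesssim m\log\log n.
\end{equation}
For large $n$ we have $L\ge n$, and hence $\kappa\le2$. For $0\le s\le m/A'$, Eq. \eqref{eq:support} then gives
\begin{equation}\label{eq:tail}
T(s)\ge\frac m{A'}\log\Big(1+\frac n{A'ns/m+2}\Big)\gtrsim m\min\{g(s),\log n\}.
\end{equation}

Define $N_j$ and $\eta_j$ for $\be$ as in Eq. \eqref{eq:layers}. Put $g_j=g(N_j)$ and $\bar g_j=\min\{g_j,\log n\}$, with $g_0=\infty$. The average of $g(i)$ over $i\le N_j$ is at most $g_j+1\le2g_j$. By Jensen's inequality and summation by parts,
\[
2\sum_ic_i\epsilon_i\ge\sum_j\frac{\eta_j}{g_j}\ge\sum_jT(N_{j-1})\Big(\frac1{g_j}-\frac1{g_{j-1}}\Big).
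\]
Let $j^*$ be the first index with $N_{j^*}>m/A'$, which exists by Eq. \eqref{eq:tail}. Considering the three possible positions of $\log n$ relative to $g_j<g_{j-1}$ shows that
\[
\bar g_{j-1}\Big(\frac1{g_j}-\frac1{g_{j-1}}\Big)\ge\frac{\bar g_{j-1}}{\bar g_j}-1.
\]
Let $\Delta=\log(\bar g_0/\bar g_{j^*})$. Since $\bar g_0=\log n$ and $\bar g_{j^*}\le\log(eA')$, we have $\Delta\ge\frac12\log\log n$ for large $n$. Eq. \eqref{eq:tail} and the inequality of arithmetic and geometric means give
\[
\sum_ic_i\epsilon_i\gtrsim m\sum_{j\le j^*}\Big(\frac{\bar g_{j-1}}{\bar g_j}-1\Big)\ge mj^*\big(e^{\Delta/j^*}-1\big)\ge\frac{m\Delta^2}{2j^*}.
\]
Comparing with Eq. \eqref{eq:cheap} yields $j^*\gtrsim\log\log n$, and $\be$ has at least $j^*$ levels.
\end{proof}

\end{document}
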